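# How pure must documents be? A sharp threshold for finding dominant topics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dominant admixture corpus, each document gives weight at least $\alpha$ to one topic and at most $\beta$ to every other. Each topic has *catchwords*, whose frequency in any other topic is at most $\rho$ times as large. Bansal, Bhattacharyya and Kannan [1] learn such corpora under three further assumptions: some documents are nearly pure, every catchword is individually frequent, and word histograms have no local minimum. We ask when the dominant topics can be found without these.

Suppose the purest documents on each topic give it weight at least $1-\delta$. We allow $\delta$ to be as large as $1-\alpha$, where no purity is assumed at all. The problem has a threshold at $\beta+\rho=(1-\delta)\alpha$, which is $\beta+\rho=\alpha^2$ in the absence of purity.

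Below the threshold, SVD followed by thresholding labels all but an $\varepsilon$ fraction of the documents. For topics of comparable popularity, it needs $O(d\log d)$ documents, and their length depends neither on the number of topics nor on the dictionary size $d$. Above the threshold, the labels need not be identifiable, and finding them is hard unless NP = RP, even when they are unique.

## 1 Introduction

A topic model describes each document by a convex combination of $k$ word distributions, called topics. When one topic dominates each document, there are two things to learn: the topics, and the partition of the corpus by dominant topic. The TSVD algorithm of [1] finds the partition first, using a No-Local-Min assumption on word histograms. It then finds the topics by averaging nearly pure documents.

Some purity is needed to locate the topics. It is less clear that purity is needed for the partition. The distinction matters because dominance is much more common than purity. In the corpora examined in [1], between 57% and 74% of documents have a dominant topic, while as few as 2% are nearly pure.

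**Our Contributions:** We treat purity as a free parameter and drop No-Local-Min.

1. For $\beta,\rho>0$, the inequality $\beta+\rho\le(1-\delta)\alpha$ makes the partition identifiable. No larger bound on $\beta+\rho$ does so, and beyond this bound the problem is also computationally hard. The same inequality appears in [1] as a technical condition for $\delta\le0.08$. It turns out to be the boundary for every $\delta\in(0,1-\alpha]$.
2. Below the threshold, we give a polynomial time algorithm for documents of bounded length. It needs no prior on topic weights, no linear independence of topics and no individually frequent catchword. It also finds the topics with average $l_1$ error $4\delta+\varepsilon$.
3. The number of topics has its own threshold, at $\beta+\rho=(1-\delta)^2$.

**Problem Definition:** There are $d\ge2$ words, $k$ topics and $s$ documents. The $d\times k$ topic matrix $\mathbf M$ and the $k\times s$ weight matrix $\mathbf W$ have probability vectors as columns, and $\mathbf P=\mathbf{MW}$. Both matrices are fixed and unknown; random weights are covered by conditioning on them.

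Document $j$ has $3m$ words drawn from $P_{\cdot,j}$, and all draws are independent. The $d\times s$ matrices $\mathbf A^{(1)},\mathbf A^{(2)},\mathbf A^{(3)}$ hold the relative word frequencies in the three thirds of each document. The *error* of a labelling of the documents is the fraction whose label differs from their dominant topic, minimized over renamings of the labels.

*We want a labelling of small error.*

## 2 Previous Results

The starting point is the following theorem. Its notation is explained in Section 3.1.

**Theorem 2.1** [1]. *Let $\delta\le0.08$, $\alpha+2\delta\le1/2$ and $\beta+\rho\le(1-\delta)\alpha$. Assume dominance, purity, catchwords and No-Local-Min. Assume also that each catchword $i$ of topic $l$ has $mM_{il}\ge(8/\alpha\delta^2)\ln(20/\varepsilon'w_0)$, for a specified $\varepsilon'=O(1/k^3m)$. Then TSVD finds $\mathbf M$ with total $l_1$ error $O(k\delta)$ once, up to logarithmic factors,*
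$$s\gtrsim\frac1{w_0}\Big(\frac{k^6m^2}{\alpha^2p_0^2}+\frac{m^2k}{\varepsilon_0^2\delta^2\alpha p_0}+\frac d{\varepsilon_0\delta^2}\Big).$$

Thus every catchword must occur $\Omega(\log k)$ times in a typical document on its topic. The clustering half of the proof relies on No-Local-Min and does not use purity.

The closest later work is that of Bhattacharyya, Goyal, Kannan and Pani [2], who study noisy non-negative factorization with nearly pure records. We borrow two devices from it: cutting each row at about $\alpha$ times a top fractile, and pruning the resulting sets by approximate inclusion. There, these steps prepare the data for SVD and $k$-means. Here SVD comes first, and the sets themselves become the clusters.

The latent polytope algorithms of [3, 4] need latent points near every vertex, and noise that is small by a factor polynomial in $k$. Recent work on softmax mixtures also proceeds through nearly pure members [5]. The algorithms of [6, 7] accept documents of constant length, but need either anchor words or a Dirichlet prior, together with a rank condition. We know of no earlier threshold or hardness result for the model of [1].

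Several smaller ingredients are also known. Normalizing by word frequency before SVD is used in [8], and our bound on the rank-$k$ error is standard [9]. Convex programs that select columns or count vertices appear in [10, 11]. Our dichotomy resembles the one for $k$-center under 2-perturbation resilience [12], where hardness also comes from instances with a unique solution.

## 3 Learning Dominant Topics without Pure Documents

### 3.1 Assumptions: Dominance, Purity and Catchwords

Let $0<\alpha\le1/2$, $0\le\beta<\alpha$ and $0\le\rho<1$. Write $\pi=1-\delta$, where $\alpha\le\pi\le1$. Let $w_0,\varepsilon_0,p_0\in(0,1]$ and $n=w_0s$.

**Dominant Topic Assumption.** The documents are partitioned into $T_1,\dots,T_k$ with $n\le|T_l|\le\kappa n$. For $j\in T_l$, we have $W_{lj}\ge\alpha$ and $W_{l'j}\le\beta$ for all $l'\ne l$.

**Purity Assumption.** At least $\varepsilon_0n$ documents of each $T_l$ have $W_{lj}\ge\pi$. We call these documents $\pi$-*pure*. With $\pi=\alpha$ and $\varepsilon_0=1$, this assumption says nothing new.

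**Catchwords Assumption.** There are disjoint sets of words $S_1,\dots,S_k$ with $\sum_{i\in S_l}M_{il}\ge p_0$, and $M_{il'}\le\rho M_{il}$ for all $i\in S_l$ and $l'\ne l$.

For each word $i$, let $\lambda_i=\max_lM_{il}$, attained at a topic $l(i)$. Put $\tau=\beta+\rho-\beta\rho$. The assumptions give
$$P_{ij}\le\lambda_i\ \text{ for all }j,\qquad P_{ij}\ge\alpha\lambda_i\ \text{ for }j\in T_{l(i)},\qquad P_{ij}\ge\pi\lambda_i\ \text{ for $\pi$-pure }j\in T_{l(i)}.\tag1$$
For $i\in S_l$ and $j\notin T_l$, they give
$$P_{ij}\le\big(W_{lj}+\rho(1-W_{lj})\big)\lambda_i\le\tau\lambda_i.\tag2$$

### 3.2 The Smallest Level Sets Algorithm

Suppose first that $\mathbf P$ is known and $\tau<\alpha\pi$. For each word with $\lambda_i>0$, take the level set
$$\{j:P_{ij}\ge\alpha\max_{j'}P_{ij'}\}.$$
By (1), the cut lies between $\alpha\pi\lambda_i$ and $\alpha\lambda_i$, so this set contains $T_{l(i)}$. By (2), it equals $T_{l(i)}$ if $i$ is a catchword. Hence **the $T_l$ are exactly the minimal level sets**, and the partition is identifiable. A level set may split some topic, which is the event No-Local-Min was designed to prevent. Such a set is never minimal, so it does no harm.

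In a short document, however, almost every catchword is absent, and the raw level sets are useless. We therefore estimate $\mathbf P$ first. After normalization, a rank-$k$ projection leaves squared error $O(k/m)$ per document, which seems to call for $m\gg k$.

The disjointness of the $S_l$ removes this factor. A typical $S_l$ has frequency $O(1/k)$ in the corpus and at least $p_0$ in its own topic. Its words therefore stand out by a factor of order $k$, which pays for the noise. A small fraction of rows are still estimated badly, and we select sets so that each bad row spoils only $O(\kappa)$ topics.

### 3.3 Recovery using Smallest Level Sets

Fix $\varepsilon,\eta\in(0,1)$ and set
$$\gamma=\frac{\varepsilon\varepsilon_0}{100},\qquad\xi=\frac{\alpha^2\min(\eta,\varepsilon)}{100},\qquad\varepsilon_1=\frac{\varepsilon}{200\kappa^2},\qquad\sigma=\frac{\alpha p_0\varepsilon_1}{16},$$
$$r=\Big\lceil\frac{\varepsilon_0n}2\Big\rceil,\qquad R=\Big\lceil\frac{8\kappa k\ln(1/\varepsilon_1)}{\alpha p_0}\Big\rceil,\qquad\Lambda=\frac{216\kappa^2\ln(1/\varepsilon_1)}{\alpha p_0\varepsilon_1\gamma\xi^2\sigma^2}.$$

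**Smallest Level Sets (SLS)**

1. **SVD.** Let $u_i=\frac1d+\frac1s\sum_jA^{(1)}_{ij}$ and $\mathbf D=\mathrm{diag}(u)$. Let $\mathbf X$ be the best rank-$k$ approximation to $\mathbf D^{-1/2}\mathbf A^{(2)}$, and put $\hat{\mathbf P}=\mathbf D^{1/2}\mathbf X$.
2. **List Words.** Draw $R$ words independently with probabilities $u_i/2$, and discard repeats. Give word $i$ the floor $\theta_i=\sigma ku_i$.
3. **Thresholding.** For each listed word $i$:
   - (a) Let $L_i$ be the $r$ documents with the largest values of $\hat P_{ij}$, and let $\nu_i$ be the smallest of these values.
   - (b) Let $H_i=\{j:\hat P_{ij}\ge(1-\eta/2)\alpha\nu_i\}$.
   - (c) Call $i$ a *candidate* if $\nu_i\ge2\theta_i$ and $n/2\le|H_i|\le2\kappa n$.
4. **Select.** Order the candidates by increasing $|H_i|$, breaking ties arbitrarily.
   - (a) Delete $i$ if some earlier candidate $i'$, deleted or not, has $|H_{i'}\setminus H_i|\le n/8$.
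   - (b) Scan the survivors in order. Select $i$ if $|H_i\cap H_{i'}|\le n/4$ for every $i'$ already selected. Stop after $k$ selections.
5. **Label Documents.** Label $j$ by the first selected $i$ with $j\in H_i$, or arbitrarily if there is none.
6. **Find Topic Vectors.** For each selected $i$, return the average of $A^{(3)}_{\cdot,j}$ over $j\in L_i$. Add arbitrary probability vectors if fewer than $k$ words were selected.

When each topic has a frequent catchword, a *direct version* can replace Steps 1 and 2. It takes $\hat{\mathbf P}=\mathbf A^{(2)}$, lists all words, and gives each the floor $\theta=3\ln(12/\gamma w_0)/(\xi^2m)$.

**Theorem 3.1 (Main Theorem).** *Let the assumptions of Section 3.1 hold with $\tau\le(1-\eta)\alpha\pi$. Suppose that either*

- *(A) $m\ge\Lambda$ and $s\ge\Lambda d\ln d$, and SLS is run as stated; or*
- *(B) each topic $l$ has a catchword $i$ with $M_{il}\ge4\theta/\alpha$, $s\ge\log_2(10d/\varepsilon)/(\gamma w_0)$, and the direct version is run.*

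*Then the algorithm takes polynomial time, and its labelling has expected error at most $\varepsilon$. If also $s\ge128d/(\varepsilon_0w_0m\varepsilon^2)$, then the returned vectors, suitably ordered, satisfy*
$$E\sum_{i,l}|\hat M_{il}-M_{il}|\le(4\delta+\varepsilon)k.$$

The length required in (A) is
$$\Lambda=O\Big(\frac{\kappa^8\ln(2\kappa/\varepsilon)}{\alpha^7p_0^3\,\varepsilon_0\,\varepsilon^4\min(\eta,\varepsilon)^2}\Big),$$
which involves neither $k$ nor $d$. We have not optimized the exponents. With the other parameters fixed, the $O(k\delta)$ error of Theorem 2.1 is obtained from $O(d\log d)$ documents of $O(1)$ words. At such lengths some labelling error is unavoidable, since a document may contain no catchword. Case (B) allows any imbalance between topics: its bounds do not involve $\kappa$, and one may take $\kappa=1/w_0$.

Appendix A states the lemmas behind the theorem, and Appendix B contains all proofs.

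## 4 Sharpness of the Threshold

Fix $\alpha,\beta,\rho,\pi$. Call a factorization $\mathbf P=\mathbf{MW}$ *admissible* if it satisfies the assumptions of Section 3.1 for some $k,w_0,\kappa,\varepsilon_0,p_0$. Call its partition admissible as well.

**Theorem 4.1.** *Let $\alpha,\beta,\rho,\pi$ be rational, with $\alpha\pi\le\beta<\alpha$ and $\rho>0$.*

*(a) There are matrices $\mathbf P$ with two admissible factorizations such that every algorithm, even one given $\mathbf P$ and $k$, has expected error at least $1/8$ on one of them.*

*(b) Unless NP = RP, no randomized polynomial time algorithm has expected error at most $1/100$ on all $\mathbf P$ that have exactly one admissible partition. This holds even if it is given $\mathbf P$ and $k$.*

*Both parts hold for factorizations with $\kappa=2$, $\varepsilon_0=1$, $p_0=\pi$ and linearly independent topics. They remain true when all documents are repeated equally often.*

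Together with Section 3.2, this settles which totals $t=\beta+\rho<\alpha$ suffice, for positive $\beta$ and $\rho$. If $t\le\alpha\pi$, every split of $t$ has $\tau<\alpha\pi$, so the partition is identifiable and easy to find. If $t>\alpha\pi$, the split with $\beta=\alpha\pi$ falls under Theorem 4.1.

Counting the topics is easier than finding the partition.

**Theorem 4.2.** *For each word with a nonzero row in $\mathbf P$, let $N_i=\{j:P_{ij}\ge\pi\max_{j'}P_{ij'}\}$.*

*(a) If $\tau<\pi^2$, then*
$$k=\min\Big\{\sum_jx_j\ :\ x\ge0,\ \sum_{j\in N_i}x_j\ge1\text{ for all }i\Big\}.$$

*(b) If $\rho\ge\pi^2$ and $\beta>0$, some $\mathbf P$ has admissible factorizations with different numbers of topics.*

For $\pi=\alpha$, Theorems 4.1 and 4.2(b) show that the bound $\alpha^2$ is tight at both extremes, whether the total lies almost entirely in $\beta$ or almost entirely in $\rho$.

## Conclusion

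Dominance and catchwords alone determine the dominant topics when $\beta+\rho<\alpha^2$. Purity extends this range linearly, to $(1-\delta)\alpha$. Beyond it, some further assumption such as No-Local-Min is necessary.

The results have two limits. The thresholds are exact as conditions on the total $\beta+\rho$, but we have not determined the boundary for each separate pair $(\beta,\rho)$. Also, the guarantee for short documents is an average over topics, and the length it needs grows polynomially with the imbalance $\kappa$. We report no experiments.

## Appendix A: Line of Proof

### A.1 Estimating the rows

Document $j$ is *exceptional* for word $i$ if
$$|\hat P_{ij}-P_{ij}|>\xi\max(\lambda_i,\theta_i).$$
A word is *accurate* if it has at most $\gamma n$ exceptional documents. A catchword $i\in S_l$ is *strong* if $M_{il}\ge4\theta_i/\alpha$. A topic is *missed* if the list contains no accurate strong catchword of it.

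Let $B$ be the number of inaccurate listed words plus the number of missed topics. The labelling depends on chance only through $B$.

**Lemma A.1.** *In either case of Theorem 3.1, there is an event $\mathcal E$, determined by $\mathbf A^{(1)}$ and $\mathbf A^{(2)}$, such that $\Pr(\mathcal E)\ge1-\varepsilon/10$ and $E(B\mid\mathcal E)\le4\varepsilon_1k$.*

### A.2 Properties of level sets

The next three lemmas are deterministic. The first is the argument of Section 3.2, with estimation errors allowed.

**Lemma A.2.** *An accurate candidate $i$ satisfies*
$$(\pi-\xi)\lambda_i\le\nu_i\le(1+\xi)\lambda_i,\qquad\lambda_i\ge\theta_i,\qquad|T_{l(i)}\setminus H_i|\le\gamma n.$$
*A listed, accurate, strong catchword $i\in S_l$ is a candidate, and $|H_i\triangle T_l|\le\gamma n$.*

For a topic $l$ that is not missed, define its *leader* as the first accurate candidate $i$ with $l(i)=l$. The leader need not be a catchword.

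**Lemma A.3.** *The leader $i$ of topic $l$ has $|H_i\setminus T_l|\le2\gamma n$. At most $B$ selected words are not leaders, and at most $12\kappa B$ topics lack a selected leader.*

**Lemma A.4.** *If $i$ is the leader of $l$, the average of $P_{\cdot,j}$ over $L_i$ is within $4\delta+\varepsilon/8$ of $M_{\cdot,l}$ in $l_1$.*

### A.3 The hard corpora

A topic can absorb some common background vocabulary. Doing so raises its weight in every document where it appears, and above the threshold this can change which topic dominates. We use this freedom to encode truth values.

Assume the hypotheses of Theorem 4.1, so that $\pi<1$. Let $\varphi$ be a CNF formula whose clauses have one to three distinct literals, and let $N=\lceil1/\min(\beta,\rho)\rceil$. The dictionary has a word for each literal, a word for each clause, and $N$ background words. Write $e_i$ for the point mass on word $i$, and $U$ for the uniform distribution on the background words.

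The matrix $\mathbf P_\varphi$ has the following columns:

- for each clause word or background word $i$, its *core* $e_i$;
- for each literal $v$, its *core* $\pi e_v+(1-\pi)U$;
- for each variable $x$, its *switch* $\alpha\pi(e_x+e_{\bar x})+(1-2\alpha\pi)U$;
- for each clause $C$, with $g_C=1+(|C|-1)/\pi$, its *test*
$$(1-\beta)e_C+\frac\beta{g_C}\sum_{v\in C}e_v+\beta\Big(1-\frac{|C|}{g_C}\Big)U.$$

An assignment defines a partition with one part for each core. Each test joins the core of its clause, and each switch joins the core of its false literal.

**Lemma A.5.** *The admissible partitions of $\mathbf P_\varphi$ are exactly those defined by satisfying assignments. Each comes from a factorization with $k=d$, $n=1$, $\kappa=2$, $\varepsilon_0=1$, $p_0=\pi$ and invertible $\mathbf M$.*

## Appendix B: Proofs of Correctness

We use three Chernoff bounds for a sum $Y$ of independent indicators with mean $\mu$:

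- $\Pr(Y\le\mu/2)\le e^{-\mu/8}$;
- $\Pr(Y\ge t)\le2^{-t}$ for $t\ge6\mu$;
- $\Pr(|Y-\mu|>\xi\mu')\le2e^{-\xi^2\mu'/3}$ for $\mu'\ge\mu$ and $0<\xi\le1$.

We also use the matrix Chernoff bound [13, Theorem 5.1.1]. If $Y_j$ are independent positive semidefinite $d\times d$ matrices with spectral norms $\|Y_j\|\le L$, then
$$E\Big\|\sum_jY_j\Big\|\le(e-1)\Big\|\sum_jEY_j\Big\|+L\ln d.\tag3$$

### B.1 Bounding the estimation error

**Proof** (of Lemma A.1).

*Case (B).* By the third Chernoff bound, a given document is exceptional for a given word with probability at most $2e^{-\xi^2m\theta/3}=\gamma w_0/6$. By the second, a word is inaccurate with probability at most $2^{-\gamma n}\le\varepsilon/(10d)$. Let $\mathcal E$ be the event that all words are accurate. On $\mathcal E$, we have $B=0$.

*Case (A).* Let $q_i=\frac1s\sum_jP_{ij}$, and let $\mathcal E$ be the event that $u_i\ge q_i/2$ for all $i$. This inequality is automatic if $q_i\le2/d$. Otherwise it fails with probability at most $e^{-msq_i/8}\le e^{-ms/(4d)}$. Thus $\Pr(\mathcal E^c)\le d^{1-\Lambda^2/4}\le\varepsilon/10$.

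Condition on any $\mathbf A^{(1)}$ for which $\mathcal E$ holds. Write $u(S)=\sum_{i\in S}u_i$, and note that $u([d])=2$.

*Inaccurate words.* The columns of $\mathbf Z=\mathbf D^{-1/2}(\mathbf A^{(2)}-\mathbf P)$ are independent. Their squared lengths are at most $2d$, since $u_i\ge1/d$. The covariance of $A^{(2)}_{\cdot,j}$ is at most $\mathrm{diag}(P_{\cdot,j})/m$, so
$$E\,\mathbf{ZZ}^T\preceq\frac sm\,\mathrm{diag}(q_i/u_i)\preceq\frac{2s}mI.$$
By (3),
$$E\|\mathbf Z\|^2\le4s/m+2d\ln d\le6s/\Lambda.$$

The matrix $\mathbf D^{-1/2}\mathbf P$ has rank at most $k$, so $\|\mathbf X-\mathbf D^{-1/2}\mathbf A^{(2)}\|\le\|\mathbf Z\|$. Hence $\mathbf X-\mathbf D^{-1/2}\mathbf P$ has spectral norm at most $2\|\mathbf Z\|$ and rank at most $2k$. Its squared Frobenius norm is therefore at most $8k\|\mathbf Z\|^2$, which gives
$$E\sum_{i,j}\frac{(\hat P_{ij}-P_{ij})^2}{u_i}\le\frac{48ks}\Lambda.$$

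An inaccurate word contributes at least $\gamma n\xi^2\sigma^2k^2u_i$ to this sum. Since $s\le\kappa kn$, the inaccurate words have expected $u$-mass at most $48\kappa/(\Lambda\gamma\xi^2\sigma^2)$. The list is drawn independently of $\mathbf A^{(2)}$, and $R\le9\kappa k\ln(1/\varepsilon_1)/(\alpha p_0)$. So the expected number of inaccurate listed words is at most
$$\frac{24\kappa R}{\Lambda\gamma\xi^2\sigma^2}\le\varepsilon_1k.$$

*Missed topics.* The $S_l$ are disjoint, so all but $\varepsilon_1k$ topics have $u(S_l)\le2/(\varepsilon_1k)$. Fix such a topic $l$. Its catchwords that are not strong have total frequency in $l$ at most
$$\frac{4\sigma k}\alpha\,u(S_l)\le\frac{p_0}2.$$
Its strong catchwords therefore have total frequency at least $p_0/2$.

By dominance, $u_i\ge q_i/2\ge\alpha w_0M_{il}/2$. Also $w_0\ge1/(\kappa k)$. Each draw is thus a strong catchword of $l$ with probability at least $\alpha p_0/(8\kappa k)$. The probability that none is drawn is at most $\varepsilon_1$.

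A topic with a listed strong catchword is missed only if that word is inaccurate, and different topics have different catchwords. The expected number of missed topics is therefore at most $3\varepsilon_1k$. ∎

### B.2 Identifying dominant topics

**Proof** (of Lemma A.2). Let $i$ be accurate, and drop the subscript $i$.

Since $r>\gamma n$, some document of $L$ is not exceptional. Also, at least $(\varepsilon_0-\gamma)n\ge\varepsilon_0n/2$ of the $\pi$-pure documents of $T_{l(i)}$ are not exceptional. Their number is an integer, so it is at least $r$. By (1),
$$\pi\lambda-\xi\max(\lambda,\theta)\le\nu\le\lambda+\xi\max(\lambda,\theta).$$
For a candidate, $\nu\ge2\theta$ now forces $\lambda\ge\theta$. For a strong catchword, $\lambda\ge\theta$ holds by definition. In both cases the stated bounds on $\nu$ follow. In particular, $\nu\ge\alpha\lambda/2$.

Recall that $\xi\le\alpha^2\eta/100$. A non-exceptional $j\in T_{l(i)}$ has
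$$\hat P_{ij}\ge(\alpha-\xi)\lambda\ge(1-\eta/2)\alpha(1+\xi)\lambda\ge(1-\eta/2)\alpha\nu,$$
so $j\in H$.

If $i\in S_l$ is strong, then $l(i)=l$. By (2), a non-exceptional $j\notin T_l$ has
$$\hat P_{ij}\le\big((1-\eta)\alpha\pi+\xi\big)\lambda<(1-\eta/2)\alpha(\pi-\xi)\lambda\le(1-\eta/2)\alpha\nu,$$
so $j\notin H$. Thus $|H\triangle T_l|\le\gamma n$, which gives $n/2\le|H|\le2\kappa n$. Finally $\nu\ge\alpha\lambda/2\ge2\theta$, so $i$ is a candidate. ∎

**Proof** (of Lemma A.3). The leader $i$ of $l$ comes no later than some accurate strong catchword of $l$. Hence $|H_i|\le|T_l|+\gamma n$. Together with $|T_l\setminus H_i|\le\gamma n$, this gives $|H_i\setminus T_l|\le2\gamma n$. In particular, the sets of two leaders share at most $4\gamma n<n/4$ documents.

For now, let Step 4(b) continue past $k$ selections.

*Selected non-leaders.* Any later accurate candidate $i'$ with $l(i')=l$ has $|H_i\setminus H_{i'}|\le3\gamma n\le n/8$, and is deleted. So a surviving non-leader $i'$ is either inaccurate, or accurate with $l(i')$ missed. Two accurate candidates with the same topic share at least $(1-2\gamma)n$ documents, so they cannot both be selected. Hence at most $B$ non-leaders are selected.

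*Deleted leaders.* An accurate candidate $i'$ that precedes the leader $i$ belongs to a different topic. It has $|H_{i'}\setminus H_i|\ge(1-3\gamma)n$, so it does not delete $i$. An inaccurate candidate deletes at most one leader. Indeed, if it deleted two, their sets would share at least $n/2-2(n/8)=n/4$ documents. So at most $B$ topics are missed or have their leader deleted.

*Unselected leaders.* Suppose the leader of $l$ survives but is not selected. Then its set shares more than $n/4$ documents with the set of a selected non-leader. That set contains at least $n/4-2\gamma n\ge n/5$ documents of $T_l$. Its size is at most $2\kappa n$, so it can do this for at most $10\kappa$ topics. This accounts for at most $10\kappa B$ topics.

At most $k+B$ words are selected in all, so stopping at $k$ loses at most $B$ more leaders. The total is at most $(2+10\kappa)B\le12\kappa B$. ∎

### B.3 Finding topic vectors

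**Proof** (of Lemma A.4). Write $\lambda=\lambda_i$ and $\nu=\nu_i$.

Fix $l'\ne l$. At most $3\gamma n<\varepsilon_0n$ documents of $T_{l'}$ are exceptional for $i$ or lie in $H_i$. Some $\pi$-pure document of $T_{l'}$ is therefore neither, and it shows that
$$\pi M_{il'}\le\alpha\nu+\xi\lambda.$$
By Lemma A.2, we also have $\pi M_{il}\le\nu+\xi\lambda$.

Take a non-exceptional $j\in L_i$ and put $y=1-W_{lj}$. Then
$$\pi(\nu-\xi\lambda)\le\pi P_{ij}\le(1-y)\nu+y\alpha\nu+\xi\lambda.$$
Using $\nu\ge\alpha\lambda/2$, we get
$$(1-\alpha)y\le\delta+2\xi\lambda/\nu\le\delta+4\xi/\alpha.$$
Since $\alpha\le1/2$,
$$|P_{\cdot,j}-M_{\cdot,l}|_1\le2y\le4\delta+16\xi/\alpha\le4\delta+0.08\varepsilon.$$
The exceptional documents add at most $2\gamma n/r\le0.04\varepsilon$ to the average. ∎

**Proof** (of Theorem 3.1). The algorithm performs at most one SVD, followed by sorting and pairwise comparisons of sets, so it takes polynomial time.

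Match each selected leader to its topic, and match the remaining labels arbitrarily. A wrongly labelled document lies in one of the following sets:

- a $T_l$ with no selected leader;
- the set $H_i$ of a selected non-leader;
- $H_i\triangle T_l$, for the leader $i$ of some topic $l$.

By Lemmas A.2 and A.3, there are at most $12\kappa^2Bn+2\kappa Bn+3\gamma nk$ such documents. Since $nk\le s$, the error is at most $14\kappa^2B/k+3\gamma$. By Lemma A.1, its expectation is at most
$$0.1\varepsilon+0.28\varepsilon+0.03\varepsilon<\varepsilon.$$

For the topic vectors, condition on everything except $\mathbf A^{(3)}$. This fixes the sets $L_i$. Let $\bar P$ be the average of $P_{\cdot,j}$ over $L_i$. Coordinate $a$ of the returned vector has mean $\bar P_a$ and variance at most $\bar P_a/(mr)$. Its expected $l_1$ distance from $\bar P$ is therefore at most $\sqrt{d/(mr)}\le\varepsilon/8$.

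Apply Lemma A.4 to the selected leaders, and bound the error of every other topic by 2. The expected error per topic is at most
$$4\delta+\frac\varepsilon8+\frac\varepsilon8+\frac{24\kappa\,E(B\mid\mathcal E)}k+2\Pr(\mathcal E^c)\le4\delta+0.93\varepsilon.\qquad∎$$

### B.4 Proving sharpness

**Proof** (of Lemma A.5).

*From an assignment to a factorization.* Fix a satisfying assignment. Put $y_v=1$ for true literals and $y_v=\pi$ for false ones. Take the topic $y_ve_v+(1-y_v)U$ for each literal $v$, and the topic $e_i$ for every other word $i$.

This matrix $\mathbf M$ is triangular with positive diagonal, hence invertible. Each word has frequency at least $\pi$ in its own topic. Only background words occur in other topics, where their frequency is at most $1/N\le\rho$. So each word is a catchword of its own topic.

In document $j$, give topic $v$ the weight $P_{vj}/y_v$ and topic $C$ the weight $P_{Cj}$. These weights sum to at most 1:

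- A literal core gives its own topic weight $\pi$ or 1. A clause core gives its own topic weight 1.
- A switch gives weight $\alpha$ to its false literal and $\alpha\pi\le\beta$ to its true literal. The sum is at most $2\alpha\le1$.
- A test gives weight $1-\beta\ge\alpha$ to its clause. One of its literals is true, so $\sum_{v\in C}1/y_v\le g_C$, and the literals receive at most $\beta$ in total.

Spread the remaining weight equally over the background topics, each of which receives at most $1/N\le\beta$. The background cores are the exception: each gives weight 1 to its own topic. This reproduces $\mathbf P_\varphi$, with the stated partition and parameters.

*From a factorization to an assignment.* Take any admissible factorization, and let $l_i$ be the dominant topic of the core of word $i$. The support of topic $l_i$ lies within the support of that core. For a clause word or background word $i$, the topic is therefore $e_i$.

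Now let $v$ be a literal. Topic $l_v$ is supported on $v$ and the background words. It is not $l_b$ for a background word $b$, because $l_b$ has weight at most $1/N<\alpha$ in the core of $v$. Nor can $b$ be a catchword of $l_v$, because $b$ has frequency 1 in $l_b$. So $v$ is a catchword of $l_v$, and $y_v:=M_{v,l_v}>0$.

The $d$ topics $l_i$ are thus distinct. Catchword sets are disjoint and nonempty, so there are no other topics. Each literal word and each clause word now occurs in exactly one topic, which forces
$$W_{l_v,j}=P_{vj}/y_v,\qquad W_{l_C,j}=P_{Cj}.$$

The core of $v$ gives $y_v\ge\pi$. In a switch, every background topic has weight at most $1/N<\alpha$, so one of its two literals dominates. Declare that literal $v$ false. It satisfies $\alpha\pi/y_v\ge\alpha$, so $y_v=\pi$.

If all literals of a clause $C$ were false, the weights in its test would sum to at least
$$1-\beta+\frac{\beta|C|}{\pi g_C}>1.$$
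So the assignment satisfies $\varphi$. Each test is dominated by its clause, so the partition is the one defined by this assignment. ∎

**Proof** (of Theorem 4.1).

(a) Take $K\ge N$ variables and no clauses, so that $s=3K+N\le4K$. For each variable, consider the triple formed by its switch and its two literal cores. Two complementary assignments partition every triple differently. Their partitions therefore disagree on at least $K\ge s/4$ documents under any renaming.

The data have the same distribution under both factorizations. By the triangle inequality, the two errors of any labelling sum to at least $1/4$. So one of the two expected errors is at least $1/8$.

(b) By [14], NP = RP if a randomized polynomial time algorithm finds the solution of every uniquely satisfiable 3-CNF formula. Let $\varphi$ be such a formula, let $x$ be one of its variables, and let $K$ be the number of columns of $\mathbf P_\varphi$.

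Add $K$ new variables, each forced to equal $x$ by two clauses. The new formula is uniquely satisfiable, so its matrix has exactly one admissible partition by Lemma A.5. Each new variable adds seven documents, so $s=8K$.

By Markov's inequality, an algorithm with expected error at most $1/100$ mislabels at most $0.32K$ documents with probability at least $3/4$. In that event, more than half of the $K$ new triples are labelled correctly. A correct triple reveals the value of $x$, because its switch shares a label with its false literal. A majority vote therefore finds $x$. Repeating this to reduce the failure probability, and doing so for each variable, finds the satisfying assignment.

If all documents are repeated equally often, both arguments apply to the repeated triples. ∎

**Proof** (of Theorem 4.2).

(a) By (1), $N_i$ contains every $\pi$-pure document of $T_{l(i)}$. Choosing one $\pi$-pure document from each topic gives a feasible solution of value $k$.

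Now let $i\in S_l$ with $\lambda_i>0$. The cut defining $N_i$ is at least $\pi^2\lambda_i>\tau\lambda_i$, so $N_i\subseteq T_l$ by (2). Thus $k$ of the constraints have disjoint supports, and the value is at least $k$.

(b) We work with unnormalized non-negative vectors. At the end, scale all of them by one small constant and add a filler word to make each sum equal to 1. This preserves convex combinations and catchword ratios.

Take words $x,a_1,a_2$ and three groups $G_0,G_1,G_2$ of $N$ words each, where $N\ge\max(1/\beta,\,2/(\rho\pi^2))$. Let $U_0,U_1,U_2$ be uniform on these groups. Below, $t$ ranges over $\{1,2\}$.

The first factorization has $3N+1$ topics:
$$e_i\ \ (i\in G_0),\qquad e_i+\pi e_{a_t}\ \ (i\in G_t),\qquad V=e_x+\pi(e_{a_1}+e_{a_2})+\frac{U_0+U_1+U_2}\pi.$$
The documents are
$$e_i\ \ (i\in G_0),\qquad h_i=\pi(e_i+\pi e_{a_t})+(1-\pi)U_0\ \ (i\in G_t),\qquad Q_t=\pi V+(1-\pi)(U_t+\pi e_{a_t}).$$
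Each document gives weight at least $\pi$ to one topic and at most $1/N\le\beta$ to every other. Each group word is a catchword of its own topic, and $x$ is a catchword of $V$.

For the second factorization, let $\bar h_t$ be the average of the $h_i$ over $i\in G_t$. Take the $3N+2$ topics
$$e_i\ \ (i\in G_0),\qquad h_i\ \ (i\in G_1\cup G_2),\qquad V_t=\frac{Q_t-(1-\pi)\bar h_{3-t}}\pi.$$
The vector $V_t$ has entry 1 at $x$ and at $a_t$, and entry $\pi^2$ at $a_{3-t}$. Its entries at group words lie in $[0,2/(\pi N)]$.

The document $Q_t$ gives weight $\pi$ to $V_t$ and at most $1/N$ to every other topic. All other documents are pure.

A group word has entry at least $\pi$ in its own topic and at most $2/(\pi N)\le\rho\pi$ elsewhere. The word $a_t$ has entry 1 in $V_t$ and at most $\pi^2\le\rho$ elsewhere. So every topic has a catchword, and both factorizations are admissible. ∎
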